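# An index theorem for symmetric strong vector quasi-equilibrium problems on compact convex sets without local convexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the symmetric strong vector quasi-equilibrium problem on compact convex subsets of arbitrary Hausdorff topological vector spaces. The payoffs are properly quasi-convex, the constraint sets are nonempty and convex, and continuity of the data is relaxed to an inclusion property. We attach to each isolated part of the solution set an index with values in the profinite integers. The index is additive, is unchanged by small perturbations, and has total value one. Besides existence, this gives a stable component of solutions, a continuation theorem and a multiplicity theorem. The main tool is a fixed point index for upper semicontinuous maps with nonempty closed convex values, which requires neither local convexity nor metrizability. We apply the results to strong saddle points.

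**Keywords** Symmetric strong vector quasi-equilibrium problem · Fixed point index · Non-locally convex space · Essential component · Strong saddle point

## 1 Introduction and preliminaries

Let $E$ and $D$ be nonempty compact convex subsets of real Hausdorff topological vector spaces $X$ and $Y$, and put $K=E\times D$. Let $Z$ be a real vector space with a convex cone $C\ni0$, and write $z_1\le z_2$ when $z_2-z_1\in C$. Suppose that $S:K\to2^E$, $T:K\to2^D$ and $f,g:K\to Z$ are given. A solution of the *symmetric strong vector quasi-equilibrium problem* (SSVQEP) is a point $\bar z=(\bar x,\bar y)\in S(\bar z)\times T(\bar z)$ with

$$f(\bar x,\bar y)\le f(x,\bar y)\quad(x\in S(\bar z)),\qquad g(\bar x,\bar y)\le g(\bar x,y)\quad(y\in T(\bar z)).$$

The scalar problem goes back to Debreu (1952) and Noor and Oettli (1994), and Fu (2003) treated weak vector solutions. Gong (2007, Theorem 3.1) proved that SSVQEP is solvable under the following assumptions: $X,Y$ are locally convex; $S,T$ are continuous with nonempty closed convex values; $C$ is a closed pointed cone in a topological vector space; and $f,g$ are continuous and properly quasi-convex in $x$ and $y$, respectively. For abstract economies in locally convex spaces, He and Yannelis (2016) obtained existence with continuity replaced by a "continuous inclusion property". Deepan et al. (2026) proved generic stability of strong equilibria among the continuous games on compact metric spaces that have one.

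To count solutions, or to find stable ones in a given problem, one uses a fixed point index. In locally convex spaces this tool is classical, also for set-valued maps (Ma 1972). Without local convexity, the closest work is that of Cauty (2005, 2009). For metrizable convex sets, these papers present a fixed point theorem for compact acyclic-valued maps, and an index for compact single-valued maps built from an index of chain morphisms. Bare existence for continuous data in metrizable spaces follows from the first of these statements. We share Cauty's idea of approximating by chain maps, but use none of his results.

Here we construct an index for convex-valued maps on every compact convex set (Theorem 2.1). We use it to strengthen the conclusion of Gong's theorem to an index formula, while dropping local convexity and weakening continuity to the inclusion property (Theorem 3.1). To our knowledge, neither index was previously available in this generality. The values lie in the ring $\widehat{\mathbb Z}=\varprojlim\mathbb Z/m$, and we do not claim that they are always ordinary integers. Since $\mathbb Z$ embeds in $\widehat{\mathbb Z}$, the usual counting arguments still apply.

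A function $h$ from a convex set to $Z$ is *properly quasi-convex* (Ferro 1989) if each point $u$ of a segment $[u_1,u_2]$ satisfies $h(u)\le h(u_1)$ or $h(u)\le h(u_2)$. We abbreviate "upper semicontinuous" to u.s.c. A *Kakutani map* on $K$ is a u.s.c. map $K\to2^K$ with nonempty closed convex values. Open sets and boundaries are taken relative to $K$.

Assume that $S,T$ have nonempty convex values and that all $f(\cdot,y)$ and $g(x,\cdot)$ are properly quasi-convex. For $z=(x,y)$, define the best and the better replies of the first player by

$$M_1(z)=\{v\in S(z):f(v,y)\le f(u,y)\text{ for all }u\in S(z)\},$$

$$P_1(z)=\begin{cases}S(z),&x\notin S(z),\\ \{u\in S(z):f(x,y)\not\le f(u,y)\},&x\in S(z).\end{cases}$$

Define $M_2,P_2$ likewise from $T,g$, and put $M=M_1\times M_2$. These sets are convex, by proper quasi-convexity and transitivity. Moreover,

$$x\notin P_1(z),\qquad\text{and}\qquad x\notin M_1(z)\ \Rightarrow\ M_1(z)\subset P_1(z),\tag{1.1}$$

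and similarly for the second player. A point $z$ is a solution if and only if $z\in M(z)$, and also if and only if $P_1(z)=P_2(z)=\emptyset$.

**Definition 1.1** A family of such problems on $K$, indexed by $t$ in a topological space $\Lambda$, has the *inclusion property* if the following holds. Whenever $z_0$ does not solve problem $t_0$, there are $j\in\{1,2\}$, an open neighborhood $N$ of $(t_0,z_0)$, and a u.s.c. map $\Phi$ on $N$ with nonempty compact convex values, such that $\Phi(t,z)\subset P_{j,t}(z)$ on $N$. A single problem is regarded as a family with one member.

This is the condition of He and Yannelis, applied to better replies and with a parameter added. It implies that the set of pairs $(t,z)$ such that $z$ solves problem $t$ is closed. Corollary 3.1 shows that it holds under Gong's continuity assumptions.

## 2 A fixed point index on compact convex sets

In this section $K$ is any nonempty compact convex subset of a Hausdorff topological vector space. The letter $V$, with or without indices, denotes an open balanced neighborhood of $0$, and $V^{(k)}=V+\dots+V$ with $k$ summands. For $A\subset K$ put $A_V=(A+V)\cap K$. We call $A$ *$V$-small* if $A-A\subset V$.

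We write $\mathcal C(A)$ for the singular chain complex of $A$, put $\mathcal C=\mathcal C(K)$, and denote the support of a chain $c$ by $|c|$. We use subdivision in the following form (Hatcher 2002, proof of Proposition 2.21). For each open cover of $K$ there is an operator $\kappa$ of degree one, with $|\kappa\sigma|\subset|\sigma|$ for all simplices $\sigma$, such that

$$\rho=1-\partial\kappa-\kappa\partial\tag{2.1}$$

retracts $\mathcal C$ onto the subcomplex spanned by the simplices lying in a member of the cover. For the cover by all $V$-small open sets, these are exactly the $V$-small simplices.

The first lemma takes the place of local convexity. The use of averages to restrict homology goes back to Eckmann (1954). Step (II) combines Steenrod's external power with the fixed-set comparison of Smith theory, and is related to the coincidence theorems in Akopyan et al. (2012). For equivariant cohomology, see tom Dieck (1987, Chapter III).

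**Lemma 2.1** *Let $p$ be a prime, and let $A,B\subset K$ be open with $\overline A\subset B$. Then the image of $\bigoplus_nH_n(A;\mathbb F_p)\to\bigoplus_nH_n(B;\mathbb F_p)$ is finite-dimensional.*

*Proof* All coefficients are in $\mathbb F_p$. By compactness, choose $V_0$ with $A_{V_0}\subset B$.

(I) *The image is finite-dimensional in each degree $n$.*

Take $V$ with $V^{(2n+2)}\subset V_0$, and a function $a:K\to K$ with finite range such that $a(x)-x\in V$ for all $x$. For a singular simplex $\sigma$ with vertices $x_i$, let $\sigma'$ be the affine simplex with vertices $a(x_i)$. If $\sigma$ is $V$-small and has dimension at most $n$, then

$$\sigma'(\lambda)-\sigma(\lambda)=\sum_i\lambda_i(a(x_i)-x_i)+\sum_i\lambda_i(x_i-\sigma(\lambda))\in V_0.$$

For such simplices in $A$, the linear homotopies from $\sigma$ to $\sigma'$ stay in $B$ and are compatible with faces. Hence, after subdivision, each $n$-cycle in $A$ is homologous in $B$ to a combination of the finitely many affine $n$-simplices with vertices in $a(K)$.

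(II) *The image vanishes in large degrees.*

Take $V$ with $V^{(p)}\subset V_0$. A partition of unity subordinate to a finite cover by $V$-small open sets gives a continuous map $\omega:K\to\mathbb R^d$ with $V$-small fibers. Suppose that the image is nonzero in a degree $n>d$. Gluing the simplices of a cycle, we obtain a finite $n$-dimensional simplicial complex $L$, a map $j:L\to A$, and classes $c\in H_n(L)$ and $u\in H^n(B)$, such that $v=j^*u$ satisfies $\langle v,c\rangle\ne0$.

Let $G=\mathbb Z/p$ permute the factors of $L^p$ cyclically. Triangulate $L^p$ by the barycentric subdivision of its product cells. The fixed set is the diagonal $\Delta\cong L$. It is a subcomplex, and the other simplices are permuted freely. Write $H_G^*(\cdot)=H^*(EG\times_G\cdot)$, and let $\alpha^0$ denote the image of an equivariant class $\alpha$ in ordinary cohomology.

Every real representation of $G$ has an equivariant Thom class over $\mathbb F_p$, because $G$ preserves orientation when $p$ is odd. Let $W=\{w\in\mathbb R^p:\sum w_i=0\}$, and let $e\in H^{p-1}(BG)$ be its Euler class. We construct $\alpha,\beta\in H_G^{np}(L^p)$ with

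$$\alpha|_\Delta=\beta|_\Delta=v\times e^n,\qquad\alpha^0=0,\qquad\beta^0=\pm\,v\times\dots\times v.\tag{2.2}$$

Define an equivariant map $k:L^p\to W^d$ by subtracting from each entry of $(\omega j(l_1),\dots,\omega j(l_p))$ the mean of the entries. Its zero set $\Theta$ contains $\Delta$ and lies in the invariant open set

$$\Omega=\{l\in L^p:j(l_i)-j(l_{i'})\in V\text{ for all }i,i'\}.$$

The average $\mu(l)=\frac1p\sum_ij(l_i)$ is $G$-invariant and maps $\Omega$ into $B$, so it defines a class $\mu^*u\in H_G^n(\Omega)$. If $\tau$ is the Thom class of $W^d$, then by excision

$$\mu^*u\smile k^*\tau\in H_G^{n+d(p-1)}(\Omega,\Omega\setminus\Theta)\cong H_G^{n+d(p-1)}(L^p,L^p\setminus\Theta).$$

Let $\theta$ be the image of this class in $H_G^*(L^p)$. On $\Delta$ we have $\mu=j$ and $k=0$, so $\theta|_\Delta=v\times e^d$. Put $\alpha=\theta e^{n-d}$. Then $\alpha^0=0$, because $n>d$ and $e$ maps to zero in ordinary cohomology.

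Since $\dim L=n$, there is a map $\gamma:L\to S^n=\mathbb R^n\cup\{\infty\}$ that pulls the generator back to $v$. To obtain it, collapse the $(n-1)$-skeleton and map the $n$-simplices with degrees given by an integer lift of a cocycle representing $v$. By excision, the Thom class of $(\mathbb R^n)^p=\mathbb R^n\oplus W^n$ defines a class in $H_G^{np}((S^n)^p)$. Let $\beta$ be its pullback by $\gamma\times\dots\times\gamma$. The Thom class restricts on the diagonal $\mathbb R^n$ to the generator times $e^n$. In ordinary cohomology it is, up to sign, the product of the $p$ generators. This proves (2.2).

By (2.2), $\beta-\alpha$ comes from $H_G^{np}(L^p,\Delta)$. The action is free outside $\Delta$, so this group is naturally isomorphic to $H^{np}(L^p/G,\Delta)$. Therefore $\beta^0=(\beta-\alpha)^0$ is a pullback under the quotient map $\pi:L^p\to L^p/G$.

The class $\zeta=c\times\dots\times c$ is $G$-invariant, since the sign $(-1)^{n^2(p-1)}$ equals $1$ in $\mathbb F_p$. It has top degree, so its simplicial representative is unique and hence invariant. The top simplices are permuted freely, so this representative is the sum of the $p$ translates of one chain. Thus $\pi_*\zeta=0$, and

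$$0=\langle\beta^0,\zeta\rangle=\pm\langle v,c\rangle^p,$$

a contradiction. □

From now on, chains have coefficients in $\mathbb Z/m$, where $m\ge2$.

**Definition 2.1** A *$V$-reduction* is a chain map $r=1-\partial h-h\partial$ on $\mathcal C$ with finite image, where $h$ has degree one and $|h\sigma|\subset|\sigma|_V$ for every simplex $\sigma$.

Such a map also satisfies $|r\sigma|\subset|\sigma|_V$.

**Lemma 2.2** *A $V$-reduction exists for every $V$ and $m$.*

*Proof* (I) *Let $m=p$ be prime.*

By repeatedly shrinking a finite cover, choose open covers $(O_i^l)_{i\in J}$ of $K$ by $V$-small sets, for $0\le l\le b=2^{|J|}$, with $\overline{O_i^{l-1}}\subset O_i^l$. For $I\subset J$ put $O_I^l=\bigcap_{i\in I}O_i^l$, with $O_\emptyset^l=K$. The *type* of $\sigma$ is $I(\sigma)=\{i:|\sigma|\subset O_i^0\}$. List the subsets of $J$ as $I_1,\dots,I_b$ in order of nonincreasing size. The simplices of types $I_1,\dots,I_l$ span a subcomplex $\mathcal C^l$, with $\mathcal C^0=0$ and $\mathcal C^b=\mathcal C$.

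We construct operators $h_l$ of degree one such that $h_l\sigma\in\mathcal C(O^l_{I(\sigma)})$ for all $\sigma$, and $r_l=1-\partial h_l-h_l\partial$ has finite rank on $\mathcal C^l$. The first condition implies $r_l\mathcal C(O_I^0)\subset\mathcal C(O_I^l)$ for every $I$. Start with $h_0=0$.

Given $h_{l-1}$, put $I=I_l$, $\mathcal B=\mathcal C(O_I^0)\cap\mathcal C^{l-1}$ and $\mathcal N=r_{l-1}\mathcal B$. The complex $\mathcal N$ is finite-dimensional, and $r_{l-1}$ induces

$$\mathcal C(O_I^0)/\mathcal B\longrightarrow\mathcal C(O_I^{l-1})/\mathcal N\longrightarrow\mathcal C(O_I^l)/\mathcal N.\tag{2.3}$$

The image of $H_*(O_I^{l-1})$ has finite codimension in the homology of the middle complex. By Lemma 2.1, the composite $\bar r$ in (2.3) therefore has finite rank in homology. Over a field, every complex is chain homotopy equivalent to its homology. Hence $\bar r-\partial\bar k-\bar k\partial$ has finite rank for some $\bar k$ of degree one.

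The first complex in (2.3) has the simplices of type $I$ as a basis. For these simplices let $k\sigma\in\mathcal C(O_I^l)$ lift $\bar k\sigma$, and put $k\sigma=0$ for all others. Set $h_l=h_{l-1}+k$. Then $r_l=r_{l-1}$ on $\mathcal C^{l-1}$, and $r_l$ has finite rank modulo $\mathcal N$ on $\mathcal C(O_I^0)$. Since $\mathcal C^l=\mathcal C^{l-1}+\mathcal C(O_I^0)$, the induction is complete.

Take $\rho,\kappa$ from (2.1) for the cover $(O_i^0)$. The sets $O_i^b$ are $V$-small, so $r_b\rho$ is a $V$-reduction, with $h=\kappa+h_b\rho$.

(II) *Let $m=p_1\cdots p_k$, with the primes not necessarily distinct.*

Take $V_1$ with $V_1^{(k)}\subset V$. For each $p_i$, lift the homotopy of a $V_1$-reduction to an operator $h_i$ on integral chains with the same supports. Then

$$r_i=1-\partial h_i-h_i\partial=\varphi_i+p_i\psi_i,$$

where $\varphi_i,\psi_i$ are linear and $\varphi_i$ has finitely generated image. Expanding the product shows that $r_1\cdots r_k$ has finite image modulo $m$. This product equals $1-\partial h-h\partial$ for

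$$h=h_1+r_1h_2+\dots+r_1\cdots r_{k-1}h_k,$$

and $|h\sigma|\subset|\sigma|_V$. □

**Definition 2.2** Let $F$ be a Kakutani map on $K$, and put $F_V(A)=(F(A_V))_V$. A linear operator is *$(F,V)$-carried* if it sends each simplex $\sigma$ in its domain to a combination of $V$-small simplices lying in $F_V(|\sigma|)$. An *$(n,V)$-approximation* of $F$ is an $(F,V)$-carried, augmentation-preserving chain map $s:\mathcal C_{\le n}\to\mathcal C$.

**Lemma 2.3** *For all $n$ and $V$, an $(n,V)$-approximation of $F$ exists. Moreover, there is $V'$ such that any two $(n+1,V')$-approximations $s,s'$ satisfy $s-s'=\partial q+q\partial$ on $\mathcal C_{\le n}$ for some $(F,V)$-carried operator $q$.*

*Proof* We first show that each $V$ contains a $V^*$ with the following property:

(∗) If $A$ is nonempty and $V^*$-small, then every reduced cycle of $V^*$-small simplices in $F_{V^*}(A)$ bounds a chain of $V$-small simplices in $F_V(A)$.

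For $x\in K$, upper semicontinuity gives $V_x\subset V$ with

$$F_{V_x}\big((x+V_x^{(2)})\cap K\big)\subset F(x)_V.$$

Cover $K$ by finitely many sets $x+V_x$, and let $V^*$ be the intersection of these $V_x$. If a $V^*$-small set $A$ meets the member $x+V_x$ of this cover, then

$$F_{V^*}(A)\subset F(x)_V\subset F_V(A).$$

The middle set is star-shaped about any point of $F(x)$, so the cycle bounds there. Applying (2.1) to the bounding chain proves (∗).

Choose $V_0\subset\dots\subset V_{n+1}=V$ so that consecutive terms satisfy (∗). We work first on $V_0$-small simplices. Send each point $x$ to a point of $F(x)$. For $\dim\sigma=k\ge1$, use (∗) inductively to choose $s\sigma$ with boundary $s\partial\sigma$, so that $s$ is $(F,V_k)$-carried in degree $k$. If $\rho$ is the retraction (2.1) onto the $V_0$-small chains, then $s\rho$ is an $(n,V)$-approximation.

For the second assertion take $V'=V_0$. On $V_0$-small $k$-simplices, use (∗) inductively to choose $q_0\sigma$ with boundary $(s-s'-q_0\partial)\sigma$, so that $q_0$ is $(F,V_{k+1})$-carried in degree $k$. Then $q=q_0\rho+(s-s')\kappa$ has the required properties. □

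We now define the index as a local trace, following the method of O'Neill (1953) and Siegberg and Skordev (1982).

**Theorem 2.1** *To each Kakutani map $F$ on $K$ and each open $U\subset K$ whose boundary contains no fixed point of $F$, one can assign $\operatorname{ind}(F,U)\in\widehat{\mathbb Z}$ with the following properties.*

1. *If $F\equiv\{a\}$, the index is $1$ for $a\in U$ and $0$ for $a\notin\overline U$.*
2. *If $U_1,\dots,U_k$ $(k\ge0)$ are disjoint open subsets of $U$ containing all fixed points in $\overline U$, then $\operatorname{ind}(F,U)=\sum_i\operatorname{ind}(F,U_i)$.*
3. *If $F_t$, $t\in[0,1]$, are Kakutani maps without fixed points on $\partial U$, and $F_t(x)$ is u.s.c. in $(t,x)$, then $\operatorname{ind}(F_t,U)$ is independent of $t$.*

*Proof* (I) *The local trace.*

Say that $V$ *avoids* $B\subset K$ if $A\cap F_V(A)=\emptyset$ for every $V$-small set $A$ meeting $B$. If $B$ is compact and contains no fixed point, every sufficiently small $V$ avoids $B$. Indeed, the graph of $F$ and $\{(x,x):x\in B\}$ are disjoint compact sets.

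Let $[c:\sigma]$ be the coefficient of $\sigma$ in the chain $c$. Put $\chi(\sigma)=1$ if $|\sigma|\subset U$, and $\chi(\sigma)=0$ otherwise. For an operator $\varphi$ of degree zero with finite image, define the finite sum

$$\operatorname{tr}_U\varphi=\sum_\sigma(-1)^{\dim\sigma}\chi(\sigma)[\varphi\sigma:\sigma]\in\mathbb Z/m.$$

Suppose that $V$ avoids $\partial U$, and that $q$ is an $(F,V)$-carried operator of degree one with finite image. Then

$$\operatorname{tr}_U(\partial q+q\partial)=\sum_{\sigma,\tau}(-1)^{\dim\sigma}[q\sigma:\tau][\partial\tau:\sigma]\big(\chi(\sigma)-\chi(\tau)\big)=0.\tag{2.4}$$

To see the last equality, note that in a nonzero term $\sigma$ is a face of $\tau$, $|\sigma|\subset U$ and $|\tau|\not\subset U$. So the connected $V$-small set $|\tau|$ meets $\partial U$. But $|\tau|\subset F_V(|\sigma|)\subset F_V(|\tau|)$, which is impossible.

(II) *Definition of the index.*

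Choose $V$ such that $V^{(3)}$ avoids $\partial U$, and a $V$-reduction $r$. Put

$$\operatorname{ind}_m(F,U)=\operatorname{tr}_U(sr),\tag{2.5}$$

where $s$ is an $(n,V')$-approximation with $n$ sufficiently large and $V'\subset V$ sufficiently small, depending on $r$.

The image of $r$ has bounded degree. Hence, for two such approximations, Lemma 2.3 gives $sr-s'r=\partial(qr)+(qr)\partial$, where $qr$ is $(F,V^{(2)})$-carried and has finite image. By (2.4), the value (2.5) does not depend on $s$.

Two choices $(V,r)$ and $(\tilde V,\tilde r)$ can both be compared with a $(V\cap\tilde V)$-reduction, so assume $V=\tilde V$. If $h,\tilde h$ are the corresponding homotopies, then

$$r-\tilde r=\partial k+k\partial,\qquad k=r\tilde h-h\tilde r.$$

The operator $k$ has finite image. For large $n$, the operator $sk$ is defined and is $(F,V^{(3)})$-carried. By (2.4), $\operatorname{tr}_U(sr)=\operatorname{tr}_U(s\tilde r)$.

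If $m$ divides $m'$, reductions and approximations modulo $m'$ induce ones modulo $m$. Thus the values (2.5) are compatible and define $\operatorname{ind}(F,U)\in\widehat{\mathbb Z}$.

(III) *Properties 1 and 2.*

For $F\equiv\{a\}$, let $s$ send every point to $a$ and vanish in positive degrees. Since $r$ preserves augmentation, $\operatorname{tr}_U(sr)=\chi(a)$.

For property 2, choose $V$ such that $V^{(3)}$ avoids $B=\overline U\setminus\bigcup_iU_i$. This set contains $\partial U$ and every $\partial U_i$. If $[sr\sigma:\sigma]\ne0$, then $|\sigma|$ is $V$-small and lies in $F_{V^{(2)}}(|\sigma|)$, so it misses $B$. If it lies in $U$, then by connectedness it lies in exactly one $U_i$. Hence the traces add.

(IV) *Property 3.*

Fix $m$ and $t_0$, and put $F=F_{t_0}$. Choose $V$ such that $V^{(4)}$ avoids $\partial U$, and a $V$-reduction $r$. Choose $n$ and $V'\subset V$ such that (2.5) holds for every $(n,V'+V')$-approximation of $F$.

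By upper semicontinuity and compactness, for $t$ near $t_0$ we have

$$\operatorname{graph}F_t\subset\operatorname{graph}F+(V'\times V').$$

This gives $(F_t)_{V''}(A)\subset F_{V''+V'}(A)$ for all $A$ and $V''$. Therefore $V^{(3)}$ avoids $\partial U$ for $F_t$, and every $(n',V'')$-approximation of $F_t$ with $n'\ge n$ and $V''\subset V'$ restricts to an $(n,V'+V')$-approximation of $F$. Thus $\operatorname{ind}_m(F_t,U)$ is locally constant, and hence constant, on $[0,1]$. This holds for every $m$. □

## 3 Main result

We return to $K=E\times D$. An open set $U\subset K$ is *isolating* if $\partial U$ contains no solution of SSVQEP.

**Theorem 3.1** *Assume that*

(i) *$E,D$ are nonempty compact convex subsets of Hausdorff topological vector spaces, and $S,T$ have nonempty convex values;*

(ii) *all functions $f(\cdot,y)$ and $g(x,\cdot)$ are properly quasi-convex;*

(iii) *the problem has the inclusion property.*

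*Then the solution set is nonempty and compact, and each isolating set $U$ has an index $i(U)\in\widehat{\mathbb Z}$ with the following properties.*

(a) *$i(K)=1$.*

(b) *If $U_1,\dots,U_k$ $(k\ge0)$ are disjoint open subsets of $U$ containing all solutions in $U$, then $i(U)=\sum_li(U_l)$. In particular, $U$ contains a solution if $i(U)\ne0$.*

(c) *Suppose that the problem is the member $t_0$ of a family that satisfies* (i) *and* (ii) *and has the inclusion property. Then, for all $t$ near $t_0$, the set $U$ is isolating for problem $t$ and $i_t(U)=i(U)$.*

(d) *Let $a=(a_1,a_2)\in K$, and suppose that each $z=(x,y)\in\partial U$ satisfies*

$$x\notin\operatorname{conv}(P_1(z)\cup\{a_1\})\quad\text{or}\quad y\notin\operatorname{conv}(P_2(z)\cup\{a_2\}).$$

*Then $i(U)=1$ if $a\in U$, and $i(U)=0$ otherwise.*

(e) *If $M$ is a Kakutani map, then $i(U)=\operatorname{ind}(M,U)$.*

*Proof* (I) *Improvement maps.*

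Take finitely many triples $(j_k,N_k,\Phi_k)$ as in Definition 1.1. Take continuous functions $w_k\ge0$ on $K$ with $\operatorname{supp}w_k\subset N_k$ and $\sum_kw_k\le1$. For $z=(x,y)\in N_k$, put $\Psi_k(z)=\Phi_k(z)\times\{y\}$ if $j_k=1$, and $\Psi_k(z)=\{x\}\times\Phi_k(z)$ if $j_k=2$. We call

$$F(z)=\Big(1-\sum_kw_k(z)\Big)z+\sum_kw_k(z)\Psi_k(z)\tag{3.1}$$

an *improvement map*. Terms with zero weight are read as $\{0\}$. Each summand is u.s.c. with compact convex values, and $F(z)\subset K$. So $F$ is a Kakutani map.

If $z\in F(z)$, the first coordinate gives

$$\sum_{j_k=1}w_k(z)(u_k-x)=0,\tag{3.2}$$

where $u_k\in P_1(z)$ whenever $w_k(z)>0$. The set $P_1(z)$ is convex and omits $x$, so all weights in (3.2) vanish. The second coordinate is treated in the same way. Thus the fixed points of $F$ are exactly the common zeros of the $w_k$. By (iii) and a partition of unity, for each compact set containing no solution there is an improvement map with no fixed point in that set.

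(II) *Definition of $i(U)$.*

Put $i(U)=\operatorname{ind}(F,U)$, where $F$ is an improvement map without fixed points on $\partial U$. If $F'$ is another such map, then $(1-\lambda)F+\lambda F'$ is again an improvement map for $0\le\lambda\le1$, and its weights have positive sum on $\partial U$. By Theorem 2.1(3), $i(U)$ does not depend on $F$.

(III) *Properties* (a), (b) *and* (d).

For (b), choose $F$ without fixed points in $\overline U\setminus\bigcup_lU_l$, and apply Theorem 2.1(2).

For (d), suppose that $z\in(1-\lambda)F(z)+\lambda a$ with $0<\lambda\le1$. With the notation of (3.2),

$$(1-\lambda)\sum_{j_k=1}w_k(z)(u_k-x)+\lambda(a_1-x)=0.$$

Hence $x\in\operatorname{conv}(P_1(z)\cup\{a_1\})$, and likewise $y\in\operatorname{conv}(P_2(z)\cup\{a_2\})$. So $z\notin\partial U$, and (d) follows from Theorem 2.1(1) and (3).

Taking $U=K$, whose boundary is empty, gives (a). By (a) and (b), a solution exists. The solution set is closed by (iii), and is therefore compact.

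(IV) *Property* (e).

A point $z\in\partial U$ is not a solution, so we may assume by symmetry that $x\notin M_1(z)$. Then $M_1(z)\subset P_1(z)$ by (1.1). If $z\in(1-\lambda)F(z)+\lambda M(z)$ with $\lambda>0$, the computation in (III) gives $x\in P_1(z)$, which is false. Theorem 2.1(3) now gives (e).

(V) *Property* (c).

Cover $\{t_0\}\times\partial U$ by finitely many open sets $\Lambda_0\times N_k$ carrying maps $\Phi_k$ as in Definition 1.1. For $t\in\Lambda_0$, problem $t$ has no solution on $\partial U$. Choose weights $w_k$ independent of $t$, with sum $1$ on $\partial U$. Formula (3.1) then gives an improvement map $F_t$ for each $t\in\Lambda_0$.

The compact-valued map $(1-\lambda)F_{t_0}(z)+\lambda F_t(z)$ is u.s.c. in $(\lambda,t,z)$, and it equals $F_{t_0}(z)$ when $t=t_0$. The triples for which its value contains $z$ therefore form a closed set missing $[0,1]\times\{t_0\}\times\partial U$. By compactness, this set misses $[0,1]\times\{t\}\times\partial U$ for all $t$ near $t_0$. For these $t$, Theorem 2.1(3) gives $i_t(U)=i(U)$. □

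**Corollary 3.1** *Assume* (i) *and* (ii). *Then* (iii), *and hence the conclusion of Theorem 3.1, holds if $M$ is a Kakutani map. This is the case if $Z$ is a topological vector space, $C$ is closed, $f,g$ are continuous, and $S,T$ are continuous with closed values. A family of problems of the latter kind has the inclusion property if its data are continuous in $(t,z)$.*

*Proof* Suppose that $M_1,M_2$ are u.s.c. with nonempty compact values. The set where $x\notin M_1$ is open, and by (1.1) we may take $\Phi=M_1$ there. The same holds for the second player, and every non-solution lies in one of these two sets. This argument also applies with a parameter.

For continuous data we verify the assumption as in Gong (2007). Let $u_1,u_2\in S(z)$. The sets $\{v\in[u_1,u_2]:f(v,y)\le f(u_l,y)\}$, $l=1,2$, are closed and nonempty and cover the segment, so they meet. Consequently the nonempty compact sets $\{v\in S(z):f(v,y)\le f(u,y)\}$, $u\in S(z)$, are directed downward. Their intersection $M_1(z)$ is therefore nonempty.

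The map $S$ has closed graph. If $v\in S(z)\setminus M_1(z)$, then $f(u,y)-f(v,y)\notin C$ for some $u\in S(z)$. Since $C$ is closed, $f$ is continuous and $S$ is lower semicontinuous, such a $u$ also exists for all nearby $(t,z,v)$. Thus $M_1$ has closed graph, and it is u.s.c. because $E$ is compact. The same applies to $M_2$. □

So Theorem 3.1 contains Gong's theorem. The next three corollaries give information beyond existence. Their models in fixed point theory are due, respectively, to Kinoshita (1952), to Browder (1960) and Solan and Solan (2022), and to Amann (1972). We use the fact that, in a compact Hausdorff space, every neighborhood of a component contains a clopen set containing that component.

**Corollary 3.2** *Under* (i)–(iii), *the solution set has a component $\Gamma$ with the following property. For every open $O\supset\Gamma$ and every family as in* (c), *all problems with $t$ near $t_0$ have a solution in $O$.*

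*Proof* By (b) and (c), it suffices to find a component all of whose open neighborhoods contain an isolating set of nonzero index. Suppose that each component has an open neighborhood containing no such set. Partition the solution set into finitely many relatively clopen pieces, each lying in one of these neighborhoods. Enclose the pieces in disjoint open subsets of those neighborhoods. These subsets are isolating and have index zero, contrary to (a) and (b). □

**Corollary 3.3** *Let $\Lambda$ be compact, connected and Hausdorff. Consider a family over $\Lambda$ that satisfies* (i) *and* (ii) *and has the inclusion property. Suppose that $U$ is isolating for all $t$ and that $i_t(U)\ne0$ for some $t$, as holds for $U=K$. Then*

$$\{(t,z)\in\Lambda\times U:z\text{ solves problem }t\}$$

*contains a compact connected set projecting onto $\Lambda$.*

*Proof* Let $\Sigma\subset\Lambda\times K$ be the compact set of all solution pairs, and let $\Sigma'$ be clopen in $\Sigma$. For a given $t$, choose an open $U'\subset K$ containing the section $\Sigma'_t$, with closure disjoint from $(\Sigma\setminus\Sigma')_t$. By (b), $i_t(U')$ is independent of $U'$ and additive in $\Sigma'$. By compactness the same $U'$ serves for nearby parameters. By (c) and connectedness, the value is therefore independent of $t$. It is zero if $\Sigma'$ has an empty section.

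The set $\Sigma\cap(\Lambda\times U)$ is clopen in $\Sigma$ and has nonzero value. If each of its components had an empty section, it would be a finite disjoint union of clopen sets each having an empty section. Its value would then be zero. □

**Corollary 3.4** *Assume* (i)–(iii), *and let $U_1,\dots,U_k$, $k\ge2$, be disjoint isolating sets. Suppose that for each $l$ one of the following holds:*

- *the boundary condition in* (d) *holds for $U_l$ and some $a\in U_l$;*
- *$M$ is a Kakutani map, $U_l$ is star-shaped about some $a\in U_l$, and $M(\partial U_l)\subset U_l$.*

*Then SSVQEP has at least $k+1$ solutions: one in each $U_l$, and one outside $\bigcup_l\overline{U_l}$.*

*Proof* In the first case $i(U_l)=1$ by (d). In the second case, $(1-\lambda)M+\lambda a$ maps $\partial U_l$ into $U_l$, so $i(U_l)=1$ by (e) and Theorem 2.1. By (a) and (b), the set $K\setminus\bigcup_l\overline{U_l}$ has index $1-k\ne0$. □

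## 4 Application

We apply the results to strong saddle points with constraints.

**Definition 4.1** (Gong 2007) A point $\bar z=(\bar x,\bar y)\in S(\bar z)\times T(\bar z)$ is a *constrained strong saddle point* of $f$ if

$$f(\bar x,y)\le f(\bar x,\bar y)\le f(x,\bar y)\qquad(x\in S(\bar z),\ y\in T(\bar z)).$$

**Theorem 4.1** *Assume that*

(i) *$E,D$ are nonempty compact convex subsets of Hausdorff topological vector spaces, and $S,T$ have nonempty convex values;*

(ii) *all functions $f(\cdot,y)$ and $-f(x,\cdot)$ are properly quasi-convex;*

(iii) *the problem $(S,T,f,-f)$ has the inclusion property, for instance because its data are continuous as in Corollary 3.1.*

*Then the constrained strong saddle points form a nonempty compact set of total index one, and Corollaries 3.2–3.4 apply to them.*

*Proof* These points are exactly the solutions of SSVQEP with $g=-f$. Apply Theorem 3.1. □

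*Example 4.1* Let $R$ be a nonempty compact convex set without extreme points (Roberts 1977), and put $E=D=R\times[-2,2]$. These sets have no extreme points. By the Krein–Milman theorem, they are not affinely homeomorphic to subsets of a Hausdorff locally convex space. Write $x=(x',\xi)$ and $y=(y',\eta)$, and let

$$U_+=\{\xi>\tfrac12,\ \eta>\tfrac12\},\qquad U_-=\{\xi<-\tfrac12,\ \eta<-\tfrac12\}.$$

Let $S_0,T_0:K\to2^R$ be any u.s.c. maps with nonempty closed convex values. Let $a,b:K\to[-1,1]$ be continuous, with $a,b>\frac12$ on $\overline{U_+}$ and $a,b<-\frac12$ on $\overline{U_-}$. Put

$$S(z)=S_0(z)\times\operatorname{conv}\{a(z),2a(z)\},\qquad T(z)=T_0(z)\times\operatorname{conv}\{b(z),2b(z)\}.$$

Take $Z=\mathbb R^2$, $C=\mathbb R_+^2$, and any strictly increasing function $\psi:[0,2]\to\mathbb R$. Define

$$\varphi(\xi)=\big(\psi(\max\{\xi,0\}),\ \psi(\max\{-\xi,0\})\big),\qquad f(x,y)=\varphi(\xi)-\varphi(\eta).$$

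The function $\varphi$ decreases on $[-2,0]$ and increases on $[0,2]$ in the order of $C$, so it is properly quasi-convex. The best reply map is

$$M(z)=S_0(z)\times\{a(z)\}\times T_0(z)\times\{b(z)\}.$$

It is a Kakutani map, and it sends $\overline{U_\pm}$ into the convex set $U_\pm$. By Corollaries 3.1 and 3.4, $f$ has at least three constrained strong saddle points. The regions $U_+$, $U_-$ and $K\setminus(\overline{U_+}\cup\overline{U_-})$ have indices $1$, $1$ and $-1$. Here $f$ need not be continuous, and $S,T$ need not be lower semicontinuous.

## References

Akopyan A, Karasev R, Volovikov A (2012) Borsuk–Ulam type theorems for metric spaces. arXiv:1209.1249

Amann H (1972) On the number of solutions of nonlinear equations in ordered Banach spaces. J Funct Anal 11:346–384

Browder FE (1960) On continuity of fixed points under deformations of continuous mappings. Summa Brasil Math 4:183–191

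Cauty R (2005) Rétractes absolus de voisinage algébriques. Serdica Math J 31:309–354

Cauty R (2009) Indice de point fixe pour les morphismes de chaînes. Serdica Math J 35:217–250

Debreu G (1952) A social equilibrium existence theorem. Proc Natl Acad Sci USA 38:886–893

Deepan U, Kumam P, Chaipunya P (2026) Stability of ideal Nash equilibrium points in generalized multi-criteria games, interval-valued games, and existence in single-leader–multi-follower problems. arXiv:2610.41439

Eckmann B (1954) Räume mit Mittelbildungen. Comment Math Helv 28:329–340

Ferro F (1989) A minimax theorem for vector-valued functions. J Optim Theory Appl 60:19–31

Fu JY (2003) Symmetric vector quasi-equilibrium problems. J Math Anal Appl 285:708–713

Gong XH (2007) Symmetric strong vector quasi-equilibrium problems. Math Methods Oper Res 65:305–314

Hatcher A (2002) Algebraic topology. Cambridge University Press, Cambridge

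He W, Yannelis NC (2016) Existence of Walrasian equilibria with discontinuous, non-ordered, interdependent and price-dependent preferences. Econ Theory 61:497–513

Kinoshita S (1952) On essential components of the set of fixed points. Osaka Math J 4:19–22

Ma TW (1972) Topological degrees of set-valued compact fields in locally convex spaces. Dissertationes Math 92

Noor MA, Oettli W (1994) On general nonlinear complementarity problems and quasi-equilibria. Le Matematiche 49:313–331

O'Neill B (1953) Essential sets and fixed points. Amer J Math 75:497–509

Roberts JW (1977) A compact convex set with no extreme points. Studia Math 60:255–266

Siegberg HW, Skordev G (1982) Fixed point index and chain approximations. Pacific J Math 102:455–486

Solan E, Solan ON (2022) Browder's theorem with general parameter space. J Fixed Point Theory Appl 24:10

tom Dieck T (1987) Transformation groups. de Gruyter, Berlin
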